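\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\title{Rays Versus Volumetric Data:\\ A Superpolynomial Lower Bound for Learning Convex Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex shape can be measured volumetrically, by recording which of many scattered points lie inside it, or with \emph{rays}, by recording distances from an interior point to its boundary. Ray-based classification (RBC) rests on the expectation that rays are far more economical in high dimension. Here, we prove this against all statistical query algorithms. We show that learning a polytope with $m$ faces in $\R^N$, $N\ge m$, from noiseless volumetric data requires $m^{\Omega(\log m/(\log\log m)^3)}$ statistical queries, or queries of inversely small tolerance, even to reach error $0.49$. The points may be standard Gaussian or uniform in a cube. In the Gaussian case this matches the known $m^{O(\log m)}$ dependence up to the $\log\log$ factors. To our knowledge, superpolynomial lower bounds were previously known only with label noise or for other distributions. In contrast, $O(Nm/\varepsilon)$ rays, fixed in advance and measured to inverse polynomial precision, reconstruct the same polytopes to error $\varepsilon$.
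\end{abstract}

\section*{Introduction}
Many experiments must determine the shape of a convex region in a space of control parameters. In an array of quantum dots, for example, the gate voltages that hold a given charge configuration form approximately a polytope, whose dimension grows with the number of gates. One approach is to sample a window of parameter space and pass the labeled points to a learning algorithm. The RBC framework \cite{Zwolak} instead records a \emph{fingerprint}: the lengths of a fixed set of rays from an observation point to the boundary.

Weber, Kalantre, McJunkin, Taylor and Zwolak \cite{Weber} bounded the number of rays that suffice to strike every face of a polytope, and argued that rays need substantially fewer data than volumetric methods. Their bound is exponential in the dimension, and they give no lower bound for volumetric methods. If a small error is allowed, the first difficulty is easily removed (Theorem~\ref{thm:rays}). The second is a longstanding question in learning theory: can an intersection of $m$ halfspaces be learned from Gaussian examples with resources polynomial in $N$ and $m$?

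Any negative answer must restrict the learner, because polynomially many points determine the polytope approximately if exhaustive search is permitted \cite{Blumer}. We use the standard restriction, the statistical query model \cite{Kearns}, in which the data are accessed through approximate averages. It covers moment and spectral methods, and the training of a neural network from approximate averaged gradients.

Our main result, Theorem~\ref{thm:main}, answers the question negatively in this model, with a nearly optimal exponent. For polytopes with $N$ faces in $\R^N$, a fingerprint of $O(N^2)$ rays suffices for constant error, while a statistical learner of volumetric data needs resources $N^{(\log N)^{1-o(1)}}$.

\section*{Related Work}
Reconstruction by adaptively aimed rays goes back to \cite{ColeYap,DEY}, and learning polytopes with membership queries to \cite{Baum,KwekPitt}. Theorem~\ref{thm:rays} is a simple nonadaptive version of these ideas, included for comparison. Active ray-based methods for quantum dots appear in \cite{Chatterjee,Krause}.

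For Gaussian examples and constant error, Klivans, O'Donnell and Servedio \cite{KOS} learn a polytope in time $N^{O(\log m)}$. In the noiseless case their algorithm only needs to estimate Hermite coefficients, so it is a statistical query algorithm. Vempala \cite{Vempala} improved the time to $\mathrm{poly}(N)\,m^{O(\log m)}$. Lower bounds are known for discrete or specially designed distributions \cite{KS,Tiegel}. For the Gaussian distribution, the closest results are the statistical query bounds of \cite{DKPZ,HSSV}. They concern \emph{agnostic} learning, and their hard labels are not those of a polytope.

The usual method \cite{DKS} hides, in a random subspace, a distribution whose low moments are Gaussian. Convexity obstructs this: conditioning a Gaussian on a convex set lowers its variance in the relevant directions, which is the basis of \cite{Vempala}. We therefore let each hidden block reveal one polynomial of degree four, and superimpose so many blocks that the sum of these polynomials is of little use.

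Several ingredients have precedents. Our random polytopes are relatives of Nazarov's \cite{Nazarov}. The Gumbel law for a maximum of Gaussians with exponential offsets is familiar from the random energy model \cite{Ruelle}. Topological correction of moments is used for spherical designs \cite{BRV}. Fixing a few coordinates so that the rest remain nearly independent is the presampling technique of \cite{Unruh,GLMWZ,CDGS}.

\section*{Problem Formulation}
A polytope is an intersection of finitely many closed halfspaces. Like the open cells of a quantum dot device, it may be unbounded. Let $\mathcal P(N,m)$ be the class of intersections of at most $m$ halfspaces in $\R^N$ that contain the unit ball about the observation point $x_o=0$.

Throughout, $\mu$ is either the standard Gaussian measure $\gamma_N$ or the uniform distribution on the cube $[-\sqrt3,\sqrt3]^N$. Both have identity covariance. We compare two ways of measuring $\Q\in\mathcal P(N,m)$.

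\begin{definition}
The {\bf fingerprint} of $\Q$ in the unit directions $v_1,\dots,v_M$ is the list of lengths $t_i=\sup\{t: tv_i\in\Q\}\in[1,\infty]$. It has {\bf precision} $\eta$ if each $1/t_i$ is reported with additive error at most $\eta$.
\end{definition}

\begin{definition}
A {\bf statistical query} of {\bf tolerance} $\tau$ is a measurable function $\chi:\R^N\times\{0,1\}\to[-1,1]$. A valid answer is any number within $\tau$ of $\int\chi(x,\one_\Q(x))\,d\mu(x)$. A {\bf statistical algorithm} accesses $\Q$ only through such queries. It may be adaptive and randomized, and its computation is unrestricted.
\end{definition}

An empirical average needs on the order of $\tau^{-2}$ points to guarantee tolerance $\tau$, so the tolerance expresses a data requirement. We study an approximate form of the identification problem of \cite{Weber}, and their classification problem.

\begin{problem}[The reconstruction problem]
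Given measurements of $\Q\in\mathcal P(N,m)$, output a measurable set $\widehat\Q$, not necessarily convex, with $\mu(\Q\triangle\widehat\Q)\le\varepsilon$.
\end{problem}

\begin{problem}[The classification problem]
Given disjoint classes $\mathcal C_1,\mathcal C_2\subset\mathcal P(N,m)$ and measurements of $\Q\in\mathcal C_1\cup\mathcal C_2$, decide which class contains $\Q$.
\end{problem}

Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

\section*{Main Results}
We treat rays first. We then construct one low-dimensional convex block, assemble many copies of it into a hard polytope, and apply the result to classification.

\subsection*{\emph{Reconstruction from a Fingerprint}}

\begin{theorem}[Reconstruction from rays]\label{thm:rays}
Let $0<\varepsilon<1$. There is a random set of $M=(N+1)\lceil m/\varepsilon\rceil$ directions, independent of $\Q$, such that for every $\Q\in\mathcal P(N,m)$ a fingerprint of precision $1/\mathrm{poly}(N,m,1/\varepsilon)$ yields, in polynomial time, a polytope $\widehat\Q$ with $\E\,\mu(\Q\triangle\widehat\Q)\le\varepsilon$.
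\end{theorem}

\begin{proof}
Write $\Q=\{g\le1\}$, where $g(x)=\max(0,\max_i a_i\cdot x)$ and $|a_i|\le1$. The ray in direction $v$ has length $1/g(v)$. Put $s=\lceil m/\varepsilon\rceil$ and $\omega=\varepsilon^2/(144Ns^2)$, and use precision $\omega^2$. Draw $x_1,\dots,x_s$ independently from $\mu$, and aim rays at each $x_j$ and each $x_j+\omega e_l$. Let $\hat a_j$ be the resulting finite-difference estimate of $\nabla g(x_j)$. Output $\widehat\Q=\bigcap_j\{x:\hat a_j\cdot x\le1\}$.

With the exact gradients, the output would contain $\Q$. An outside point would be misclassified only if its maximizing index is not that of any $x_j$. If $p_i$ is the probability of index $i$, the expected error would be at most $\sum_ip_i(1-p_i)^s\le m/(es)\le\varepsilon/2$.

By convexity, each exact difference quotient lies between $\partial_lg(x_j)$ and $\partial_lg(x_j+\omega e_l)$. The means of these differ by at most $\omega$, since $|\partial_lg|\le1$ and the shift changes the density of $\mu$ by at most $\omega$ in $L^1$. Adding the measurement errors gives $\E|\hat a_j-\nabla g(x_j)|\le4N\omega$.

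For any $a$, the law of $a\cdot x$ is symmetric and unimodal, so its density on $[\frac12,\frac32]$ is at most $1$. Hence $\{a\cdot x\le1\}$ and $\{\hat a\cdot x\le1\}$ differ in measure by at most $2\zeta+|a-\hat a|/\zeta$ for every $\zeta\in(0,\frac12]$, and so by at most $3|a-\hat a|^{1/2}$. The additional expected error is at most $3s\sqrt{4N\omega}=\varepsilon/2$.
\end{proof}

\subsection*{\emph{A Convex Block with Hidden Moments}}
Let $n$ be a large integer, which will be the working dimension. With the constant $c_0$ of Lemma~\ref{lem:profile}, set
\begin{gather*}
\ell=\lceil\log n\rceil,\qquad a=\frac{c_0}{\log\ell},\qquad \beta^2=100\log n,\qquad B^2=\frac{\beta^2}{a},\qquad d=\lceil B^{12}\rceil,\\
k=\Big\lfloor\frac{\log n}{1000\log\log n}\Big\rfloor,\qquad J=n^7,\qquad p=\frac{\log2}{J}.
\end{gather*}
All estimates hold for sufficiently large $n$. In particular $d+1\le(\log n)^7$. A quantity is \emph{negligible} if it is $O(e^{-A\log^2n})$ for every fixed $A$. This property survives taking fixed positive powers and multiplying by $n^{O(1)}$.

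Call $y\in\R^d$ \emph{typical} if $\big||y|^2/d-1\big|\le d^{-1/3}$. The atypical points have $\gamma_d$-measure at most $2e^{-cd^{1/3}}\le 2e^{-cB^4}$, which is negligible.

We seek a polytope in $\R^d$ whose complement has measure about $p$ and, to moments of order at most $k$, looks like a quadratic function of $|y|^2$. A rare random halfspace removes $y$ with a probability that is roughly exponential in $|y|^2$. To bend this profile into a quadratic, we move the threshold of the halfspace by $h(R(y))$, where $R$ is a convex function that gives a noisy reading of $|y|^2$. For the result to be convex, $h$ must be convex and nondecreasing. We would like $e^h$ to equal
\[
\psi(r)=e^{-ar}(1+2ar+4a^2r^2),
\]
but $\log\psi$ has these properties only for $|r|\lesssim1/a$. The first lemma shows that this range is enough.

\begin{lemma}[The profile]\label{lem:profile}
For a suitable absolute $c_0>0$ there is a convex $C^1$ function $h:\R\to\R$ with $|h(0)|\le1$ and $0\le h'\le\frac18$ such that
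\begin{equation}\label{eq:profile}
\int_0^\infty(e^h-\psi)(-\log w)\,w^je^{-w}\,dw=0\qquad(j=0,\dots,\ell).
\end{equation}
\end{lemma}

\begin{proof}
The function $H(u)=-u+\log(1+2u+4u^2)$ has $H(0)=0$, $H'(0)=1$ and $H''(0)=4$. Fix $u_0\in(0,1)$ such that $\frac12\le H'\le2$ and $H''\ge1$ on $[-u_0,u_0]$. Take $c_0=u_0/30$ and $r_*=u_0/a=30\log\ell$. Let $h_0(r)=H(ar)=\log\psi(r)$ on $[-r_*,r_*]$, and continue $h_0$ along its tangent lines outside.

Call a $C^2$ function $\phi$ \emph{admissible} if it is supported in $(-r_*,r_*)$ and $|\phi|,|\phi'|,|\phi''|\le a^3$. Then $h=\log(e^{h_0}+\phi)$ differs from $h_0$ only on that interval, by $O(a^3)$ in $C^2$ norm. There $a/2\le h_0'\le2a$ and $h_0''\ge a^2$, so $h$ has every required property except possibly \eqref{eq:profile}.

The moment vectors of admissible functions form a symmetric convex subset of $\R^{\ell+1}$. By separation, it suffices to show that for every $f(w)=P(w)e^{-w}$, with $P\ne0$ a polynomial of degree at most $\ell$, some admissible $\phi$ satisfies
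\begin{equation}\label{eq:dual}
\int_0^\infty\phi(-\log w)f(w)\,dw>\Big|\int_0^\infty(e^{h_0}-\psi)(-\log w)f(w)\,dw\Big|.
\end{equation}

We use the Laguerre functions $f_j(w)=L_j(2w)e^{-w}$. They satisfy $\int_0^\infty f_if_j=\frac12\one_{i=j}$, $|f_j|\le1$ and $f_j'=-f_j-2\sum_{i<j}f_i$ \cite{Szego}. Also $|L_j(2w)|\le\sum_i\binom ji(2w)^i/i!\le5^je^{w/2}$. Normalize $f=\sum_{j\le\ell}b_jf_j$ by $\sum b_j^2=1$. Then
\[
\int_0^\infty f^2=\tfrac12,\qquad |f(w)|\le\sqrt{\ell+1}\,\min(1,5^\ell e^{-w/2}),\qquad |f'|\le C\ell^{3/2}.
\]
The function $(e^{h_0}-\psi)(-\log w)$ vanishes on $[\ell^{-30},\ell^{30}]$ and is bounded by $C\max(w,1/w)^{1/4}$. So the right side of \eqref{eq:dual} is $O(\ell^{-22})$.

The integral of $f^2$ over $[1/(10\ell),10\ell]$ is at least $\frac14$, so $|f(w_0)|\ge c\ell^{-1/2}$ at some $w_0$ in that interval. On an interval of length $c\ell^{-3}$ about $r_0=-\log w_0$, the function $e^{-r}f(e^{-r})$ therefore has constant sign and modulus at least $c\ell^{-3/2}$. An admissible bump of that sign and of height $ca^3\ell^{-6}$ makes the left side of \eqref{eq:dual} at least $ca^3\ell^{-11}$. This proves \eqref{eq:dual}.
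\end{proof}

Let $Z$ be a standard Gumbel variable, so that $e^{-Z}$ is exponential with mean one. For $y\in\R^d$ put
\[
z=y/\sqrt d,\qquad \sigma=\tfrac12B^2(|z|^2-1),\qquad q(y)=e^{a\sigma}\,\E\,\psi(Z+\sigma).
\]
Explicitly, $q(y)=\E\,e^{-aZ}\big(1+2a(Z+\sigma)+4a^2(Z+\sigma)^2\big)$. Thus $q$ is a quadratic polynomial in $|y|^2$ with coefficients $O(\beta^4)$, and $q\ge\frac34\E e^{-aZ}\ge\frac12$ everywhere. At typical points $|\sigma|\le B^{-2}$ and $q=1+o(1)$ uniformly.

Let $\tilde h$ be the maximum of the tangent lines of $h$ at the points of $n^{-1}\mathbb Z\cap[-n,n]$. Then $\tilde h\le h$ everywhere, and $h-\tilde h\le1/n$ on $[-n,n]$.

\begin{definition}[Random cut]
Let $\nu=\lfloor e^{3B^2/2}\rfloor$. Take independent $g_0,\dots,g_\nu\sim\gamma_d$ and independent exponential variables $E_0,\dots,E_\nu$ of mean one. Put $R(y)=\max_{1\le i\le\nu}(Bg_i\cdot z-2B^2+E_i)$. The {\bf random cut} is
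\begin{equation}\label{eq:cut}
V=\big\{y\in\R^d:\ \beta g_0\cdot z-2\beta^2+E_0+\tilde h(R(y))>0\big\}.
\end{equation}
\end{definition}

Since $\tilde h$ is a maximum of at most $3n^2$ nondecreasing affine functions, the complement of $V$ is an intersection of at most $3n^2\nu$ halfspaces. For bounded measurable $t:\R^d\to\R$, write $\hat t(y)=\E\,t(g+\beta z)$ with $g\sim\gamma_d$.

\begin{lemma}[Properties of a cut]\label{lem:cut}
Let $y,y'$ be typical and let $0\le t\le1$. Then, uniformly,
\begin{itemize}
\item[(i)] $\E[t(g_0)\one_V(y)]=e^{-3\beta^2/2}\big(q(y)\hat t(y)+O(1/n)\big)$;
\item[(ii)] $\Pr(y,y'\in V)\le Ce^{-1.7\beta^2}$ if $|y+y'|^2\le2.4\,d$.
\end{itemize}
\end{lemma}

\begin{proof}
We use $\Pr(E_i>-\log u)=\min(1,u)$ and $0\le u-\min(1,u)\le u^2$ for $u>0$.

One term in the definition of $R(y)$ exceeds $r$ with probability $\pi=\E\min(1,e^{Bg\cdot z-2B^2-r})$. The exponential has mean $e^{-3B^2/2+\sigma-r}$ and second moment $e^{-2B^2+4\sigma-2r}$. Hence
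\[
\nu\pi\le e^{\sigma-r},\qquad \nu\pi=e^{\sigma-r}+O\big(e^{-B^2/2}(e^{-r}+e^{-2r})\big).
\]
Since $|(1-\pi)^\nu-e^{-\nu\pi}|\le\nu\pi^2$, we obtain
\[
|\Pr(R(y)\le r)-\Pr(Z+\sigma\le r)|\le Ce^{-B^2/4}\min(1,e^{-r})
\]
for $r\ge-B^2/8$. By monotonicity it also holds for smaller $r$, where both probabilities are $O(e^{-B^2/4})$. The function $e^{\tilde h}$ is nondecreasing, and both it and its derivative are at most $e^{1+\max(r,0)/8}$. Integration by parts gives
\[
\E e^{\tilde h(R(y))}=\E e^{\tilde h(Z+\sigma)}+O(e^{-B^2/4})=\E e^{h(Z+\sigma)}+O(1/n).
\]
The tail bound $\Pr(R(y)>r)\le e^{\sigma-r}$ also gives $\E e^{2\tilde h(R(y))}\le C$.

Next, with $\xi=e^\sigma-1=o(1)$,
\[
\E(e^h-\psi)(Z+\sigma)=e^\sigma\int_0^\infty(e^h-\psi)(-\log w)\,e^{-\xi w}e^{-w}\,dw.
\]
By \eqref{eq:profile}, we may subtract from $e^{-\xi w}$ its Taylor polynomial of degree $\ell$. The remainder is at most $(|\xi|w)^{\ell+1}e^{|\xi|w}/(\ell+1)!\le(4|\xi|)^{\ell+1}e^{w/2}$ in modulus, so the integral is $O(1/n)$. Therefore
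\begin{equation}\label{eq:meter}
e^{a\sigma}\,\E e^{\tilde h(R(y))}=q(y)+O(1/n).
\end{equation}

Given everything except $E_0$, the event $y\in V$ has probability $\min(1,u)$, where $u=\exp(\beta g_0\cdot z-2\beta^2+\tilde h(R(y)))$. Shifting $g_0$ and using $\frac12\beta^2(|z|^2-1)=a\sigma$, we find
\[
\E[t(g_0)u]=e^{-3\beta^2/2}\,\hat t(y)\,e^{a\sigma}\E e^{\tilde h(R(y))},\qquad \E u^2\le Ce^{-2\beta^2}.
\]
Together with \eqref{eq:meter}, this proves (i). For (ii), the probability equals $\E\min(1,u,u')$, which is at most $\E\sqrt{uu'}\le C\exp(-2\beta^2+\beta^2|z+z'|^2/8)$.
\end{proof}

Removing many independent cuts gives approximately the moments we want. The sampling error is only polynomially small, however, and would be detectable. The next lemma removes it entirely. Put $\bar q=\min(q,2)$, which agrees with $q$ at typical points.

\begin{lemma}[The block]\label{lem:block}
There is an intersection $G\subset\R^d$ of at most $e^{2B^2}$ halfspaces such that
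\[
\delta=\one_G\,e^{p\bar q}-1
\]
is orthogonal in $L^2(\gamma_d)$ to every polynomial of degree at most $k$.
\end{lemma}

\begin{proof}
Let $P_1,\dots,P_D$ be an orthonormal basis of these polynomials, and put $\rho=n^{-1/100}$. Then $D\le(d+1)^k\le1/\rho$. Write $[f]=(\int fP_j\,d\gamma_d)_{j\le D}$.

\emph{Step 1: controls for the moments.} We find $t_1,\dots,t_D$ with $|t_i|\le1$ and $[q\hat t_i]=\rho e_i$. Let $P$ have degree at most $k$ and $\|P\|_2=1$. For independent $Y,g\sim\gamma_d$,
\[
\sup_{|t|\le1}\int qP\hat t\,d\gamma_d=\E\Big|\E\big[(qP)(Y)\,\big|\,g+\beta Y/\sqrt d\,\big]\Big|=\|T_\alpha(qP)\|_1 .
\]
Here $\alpha=\beta/\sqrt{d+\beta^2}$, and $T_\alpha$ multiplies the Hermite component of degree $j$ by $\alpha^j$. A polynomial $f$ of degree $j$ satisfies $\|f\|_4\le3^{j/2}\|f\|_2$ \cite{ODonnell}, so $\|f\|_2\le3^j\|f\|_1$ by H\"older's inequality. Since $q\ge\frac12$, the supremum is at least
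\[
\tfrac12(\alpha/3)^{k+4}\ge\tfrac12(\log n)^{-4(k+4)}>\rho .
\]
By separation, the convex set $\{[q\hat t]:|t|\le1\}$ contains every $\rho e_i$.

\emph{Step 2: a continuous family.} Put $L=pe^{3\beta^2/2}/D$. For each $i\le D$ and each sign, draw a list of $\lceil2L\rceil$ random cuts, all independently. Keep each cut with probability $\frac12(1\pm t_i(g_0))$, where $g_0$ is its own vector, and otherwise replace it by the empty set.

To use a real number $j+f$ of cuts from a list, with $j$ an integer and $0\le f<1$, take the first $j$ cuts. If $f>0$, also take the next one, with the $0$ in \eqref{eq:cut} raised to $(1-f)/f$. For $\theta\in[-1,1]^D$, use $L(1\pm\theta_i)$ cuts from list $(i,\pm)$. Let $K_\theta(y)$ count the used cuts that contain $y$, and set
\[
G_\theta=\{K_\theta=0\},\qquad \delta_\theta=\one_{G_\theta}e^{p\bar q}-1.
\]
There are at most $6pe^{3\beta^2/2}\le n^{150}$ cuts in all, so $G_\theta$ is an intersection of at most $3n^{152}\nu\le e^{2B^2}$ halfspaces. Almost surely, every affine function whose maximum appears in \eqref{eq:cut} is nonconstant. All level sets are then null, and $\theta\mapsto[\delta_\theta]$ is continuous.

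\emph{Step 3: the family is almost linear.} We claim that
\begin{equation}\label{eq:linear}
\E\sup_\theta\Big|[\delta_\theta]+\frac{p\rho}{D}\,\theta\Big|_\infty\le\frac{Cp}{n}.
\end{equation}
In the following estimates, atypical $y$ contribute negligibly by H\"older's inequality. So do pairs with $|y+y'|^2>2.4\,d$.

Let $\bar K(y)$ count the cuts that contain $y$ among all the lists in full. For every $\theta$,
\[
|\delta_\theta-(p\bar q-K_\theta)|\le Cp^2+Cp\bar K+\bar K(\bar K-1).
\]
At typical points, Lemma~\ref{lem:cut}(i) and independence give $\E\bar K\le Cp$ and $\E\bar K(\bar K-1)\le Cp^2$. Replacing $\delta_\theta$ by $pq-K_\theta$ in \eqref{eq:linear} therefore costs $O(Dp^2)$.

For a single cut, Lemma~\ref{lem:cut}(ii) gives $\E(\int_V|P_j|\,d\gamma_d)^2\le Ce^{-1.7\beta^2}$. The sum of these second moments over one list is at most $Cpn^{-20}\le Cp^2n^{-13}$. By Doob's inequality, the largest absolute centered partial sum of the variables $\int_VP_j\,d\gamma_d$ has expectation $O(pn^{-6})$. The same bound holds for the largest single $\int_V|P_j|\,d\gamma_d$, which controls the fractional cut and the rounding of $L(1\pm\theta_i)$. Summed over all lists and all $j$, these errors are $O(D^2pn^{-6})$.

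It remains to evaluate the means. At typical points, Lemma~\ref{lem:cut}(i) gives
\[
\frac pD\sum_{i=1}^D\sum_\pm(1\pm\theta_i)\Big(q\,\frac{1\pm\hat t_i}{2}+O(1/n)\Big)=pq+\frac pD\sum_{i=1}^D\theta_i\,q\hat t_i+O(p/n).
\]
Since $[q\hat t_i]=\rho e_i$, this proves \eqref{eq:linear}.

\emph{Step 4: an exact solution.} Fix lists for which the map is continuous and the supremum in \eqref{eq:linear} is at most $Cp/n$. Because $D/(\rho n)\to0$, the map $\theta\mapsto\theta+\frac{D}{p\rho}[\delta_\theta]$ sends $[-1,1]^D$ into itself. By Brouwer's theorem it has a fixed point, at which $[\delta_\theta]=0$.
\end{proof}

\subsection*{\emph{The Lower Bound for Volumetric Data}}
Fix $G$ and $\delta$ from Lemma~\ref{lem:block}. Note that $|\delta|\le1$, and $\delta=-1$ outside $G$. We first record that vanishing moments make an average insensitive to the covariance.

\begin{lemma}[Change of covariance]\label{lem:cov}
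Let $f:\R^{d'}\to[-1,1]$, $d'\le2d$, be orthogonal in $L^2(\gamma_{d'})$ to all polynomials of degree at most $k$. If $Y\sim N(0,\Sigma)$ and $\|\Sigma-I\|\le2n^{-1/4}$, then $|\E f(Y)|\le n^{-k/10}$. For $d'=d$, we also have $\E|\delta(Y)|\le6p$.
\end{lemma}

\begin{proof}
Let $\Lambda_A$ be the density of $N(0,I+A)$ with respect to $\gamma_{d'}$, for $\|A\|<1$. Its Hermite coefficients have generating function $e^{\xi\cdot A\xi/2}$. Hence its odd components vanish, and its component of degree $2j$ is homogeneous of degree $j$ in $A$. Also $\|\Lambda_A\|_2^2=\det(I-A^2)^{-1/2}$.

For $A=\Sigma-I$ and $\lambda=n^{0.22}$, this formula gives $\|\Lambda_{\lambda A}\|_2\le2$. So the part of $\Lambda_A$ of degree above $k$ has norm at most $2\lambda^{-k/2}\le n^{-k/10}$, which proves the first claim. The second follows from $|\delta|=2\max(\delta,0)-\delta$ and $\delta\le e^{2p}-1$.
\end{proof}

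\begin{lemma}[Superimposing the blocks]\label{lem:hide}
There are a random polytope $\Q\in\mathcal P(n,\lfloor e^{3B^2}\rfloor)$ and a fixed function $F:\R^n\to[0,1]$ such that $\int|F-\frac12|\,d\gamma_n=o(1)$ and, for every measurable $\varphi$ with $|\varphi|\le1$,
\[
\E\Big|\int\varphi\,(\one_\Q-F)\,d\gamma_n\Big|\le n^{-k/30}.
\]
\end{lemma}

\begin{proof}
For a tuple $U=(U_1,\dots,U_J)$ of $d\times n$ matrices, put
\[
\Q_U=\{x: U_jx\in G\text{ for all }j\},\qquad W_U(x)=p\sum_jq(U_jx).
\]
Call $U$ \emph{good} if $\|U_jU_j^{\mathsf T}-I\|\le n^{-1/4}$ for all $j$. Each halfspace defining $G$ has Gaussian measure at least $1-6p$, so it contains the ball of radius $2$ about the origin. For good $U$, the polytope $\Q_U$ therefore contains the unit ball. It is defined by at most $Je^{2B^2}\le e^{3B^2}$ halfspaces.

\emph{Step 1: fixing the quartic.} Start with independent $N(0,1/n)$ entries. Then $U$ is good with probability at least $\frac12$. For good $U$, the polynomial $W_U$ has at most $(n+1)^4$ coefficients, each of modulus $O(\beta^4)\le n$. Divide $[-n,n]$ into intervals of length at most $e^{-n}$. By pigeonhole there is a Borel set $\mathcal A$ of good tuples, with $\Pr(\mathcal A)\ge e^{-n^6}$, on which each coefficient varies by at most $e^{-n}$.

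\emph{Step 2: restoring near independence.} For $S\subset\{1,\dots,J\}$ and a tuple $u_S$ of matrices indexed by $S$, let $f_S(u_S)$ be the probability of $\mathcal A$ when $U_S=u_S$ and the other matrices are Gaussian. Choose $(S,u_S)$ so that $e^{-|S|}f_S(u_S)$ is at least half its supremum over all such pairs. Comparison with the empty set gives $|S|\le n^6+1$.

Let $\mathcal D$ be the law obtained by fixing $U_S=u_S$ and conditioning the other matrices on $U\in\mathcal A$. Our random polytope is $\Q_U$ with $U\sim\mathcal D$. If $T$ is disjoint from $S$, the density of $U_T$ under $\mathcal D$, relative to the independent Gaussian law, is
\begin{equation}\label{eq:dense}
\frac{f_{S\cup T}(u_S,\cdot)}{f_S(u_S)}\le2e^{|T|}.
\end{equation}

\emph{Step 3: the reference function.} By the definition of $\delta$, we have $\one_{\Q_U}=F_U\Pi_U$, where
\[
F_U(x)=\prod_{j\in S}\one_G(U_jx)\prod_{j\notin S}e^{-p\bar q(U_jx)},\qquad \Pi_U(x)=\prod_{j\notin S}\big(1+\delta(U_jx)\big).
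\]
Here $0\le F_U\le1$ and $0\le\Pi_U\le e^{2pJ}=4$. Fix one $U^0\in\mathcal A$ with $U^0_S=u_S$, and let $F=F_{U^0}$.

Let $U$ be any other such tuple. Outside a set of $x$ of negligible measure, all $U_jx$ and $U_j^0x$ are typical and $|x|\le n$. There $\bar q=q$, so $|F_U-F|\le|W_U-W_{U^0}|\le n^{O(1)}e^{-n}$. Thus $\|F_U-F\|_1$ is negligible, uniformly in $U$.

For the same $x$, the second product in $F$ equals $e^{-(1+o(1))pJ}=\frac12+o(1)$. By Lemma~\ref{lem:cov}, the first product vanishes on a set of measure at most $6p|S|=O(1/n)$. Hence $\int|F-\frac12|\,d\gamma_n=o(1)$.

\emph{Step 4: expanding the product.} Let $\Omega=\{x:\big||x|^2/n-1\big|\le n^{-1/4}\}$, whose complement has negligible measure. Up to a negligible error, $\int\varphi(\one_{\Q_U}-F)\,d\gamma_n$ is the sum, over nonempty $T$ disjoint from $S$, of
\[
X_T=\int_\Omega\varphi(x)F(x)\prod_{j\in T}\delta(U_jx)\,d\gamma_n(x).
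\]
The variable $X_T$ depends only on $U_T$. We bound it in two ways under the independent Gaussian law, whose expectation we write as $\E_0$.

First, for $x\in\Omega$ the vector $U_jx$ has law $N(0,|x|^2I/n)$. Lemma~\ref{lem:cov} gives $\E_0|X_T|\le(6p)^{|T|}$.

Second, with $\kappa(x,x')=\E_0\,\delta(U_1x)\delta(U_1x')$, independence gives
\[
\E_0X_T^2\le\int_\Omega\int_\Omega|\kappa(x,x')|^{|T|}\,d\gamma_n(x)\,d\gamma_n(x').
\]
Except on pairs of measure $Ce^{-c\sqrt n}$, we have $|x\cdot x'|\le n^{3/4}$. The covariance of $(U_1x,U_1x')$ is then within $2n^{-1/4}$ of the identity. Applying Lemma~\ref{lem:cov} to $\delta(y)\delta(y')$ shows $|\kappa|\le n^{-k/10}$. Since $|\kappa|\le1$ always,
\[
\E_0|X_T|\le n^{-k|T|/20}+Ce^{-c\sqrt n}.
\]

Use the second bound when $|T|\le\log^2n$, and the first otherwise. By \eqref{eq:dense},
\[
\sum_T\E_{\mathcal D}|X_T|\le2\sum_{1\le s\le\log^2n}(eJ)^s\big(n^{-ks/20}+Ce^{-c\sqrt n}\big)+2\sum_{s>\log^2n}\frac{(6epJ)^s}{s!}.
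\]
As $J=n^7$ and $pJ=\log2$, this is $O(n^{7-k/20})$ plus a negligible quantity. Since $k\to\infty$ and $k\le\log n$, the lemma follows.
\end{proof}

We can now prove the main result.

\begin{theorem}[Lower bound for volumetric data]\label{thm:main}
There are absolute constants $c>0$ and $m_0$ with the following property. Let $N\ge m\ge m_0$, let $\mu$ be Gaussian or uniform on the cube, and put
\[
\Gamma=m^{\,c\log m/(\log\log m)^3}.
\]
There is a random $\Q\in\mathcal P(N,m)$ such that, for every statistical algorithm making at most $\Gamma$ queries of tolerance $1/\Gamma$, valid answers can be given for which
\[
\Pr\big(\mu(\Q\triangle\widehat\Q)\le0.49\big)\le3/\Gamma .
\]
\end{theorem}

\begin{proof}
We have $3B^2\le C_1\log n\log\log n$ for an absolute $C_1\ge1$. Choose
\[
n=\big\lfloor\exp\big(\log m/(C_1\log\log m)\big)\big\rfloor .
\]
Then $e^{3B^2}\le m$, $n=m^{o(1)}$, and $k\log n\ge c'(\log m)^2/(\log\log m)^3$ for an absolute $c'>0$.

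We next find an $n\times N$ matrix $A$ with orthonormal rows such that, for $x\sim\mu$, the law of $Ax$ is $w\,d\gamma_n$ with $\int w^2\,d\gamma_n\le2$. For Gaussian $\mu$, any such matrix gives $w=1$. For the cube, let the rows take normalized sums over disjoint groups of $b=\lfloor N/n\rfloor\ge n^6$ coordinates. Let $f_b$ be the density of one such sum, and $\phi$ the standard normal density.

The local limit theorem for symmetric variables gives $\|f_b-\phi\|_\infty\le C/b$ \cite[Ch.~XVI]{Feller}. So $f_b/\phi\le1+Cb^{-1/2}$ on $|u|\le\sqrt{\log b}$. The sum is symmetric and unimodal, and its upper tail at $u>0$ is at most $e^{-u^2/2}$. Comparing with the tail at $|u|-1/|u|$ gives $f_b(u)\le|u|e^{1-u^2/2}$ for $|u|\ge1$. Consequently $\int f_b^2/\phi\le1+b^{-1/3}$, and $\int w^2\,d\gamma_n\le(1+b^{-1/3})^n\le2$.

Pull back the polytope and the function $F$ of Lemma~\ref{lem:hide} by $A$, keeping their names. Then $\Q\in\mathcal P(N,m)$, and $\int|F-\frac12|\,d\mu=o(1)$ by Cauchy--Schwarz. Given $|\varphi|\le1$ on $\R^N$, replace it by its conditional expectation given $Ax$. The region $\{w>\lambda\}$ has probability at most $2/\lambda$ under $w\,d\gamma_n$. On its complement, apply Lemma~\ref{lem:hide} to $\varphi w/\lambda$. With $\lambda=n^{k/60}$ and $c$ small enough, this gives
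\begin{equation}\label{eq:blind}
\E\Big|\int\varphi\,(\one_\Q-F)\,d\mu\Big|\le\lambda n^{-k/30}+2/\lambda\le\Gamma^{-3}.
\end{equation}

The \emph{reference answer} to a query $\chi$ is $\int\big(F\chi(\cdot,1)+(1-F)\chi(\cdot,0)\big)\,d\mu$. Give this answer whenever it is valid, and the exact answer otherwise. Fix the random choices of the algorithm, and consider the run in which it receives only reference answers. The queries and the output $\widehat\Q_0$ of this run do not depend on $\Q$. By \eqref{eq:blind} and Markov's inequality, each of its answers is invalid with probability at most $2\Gamma^{-2}$. So $\widehat\Q=\widehat\Q_0$ with probability at least $1-2/\Gamma$.

Finally, with $\varphi=1-2\cdot\one_{\widehat\Q_0}$,
\[
\mu(\Q\triangle\widehat\Q_0)=\tfrac12+\int\varphi\,(F-\tfrac12)\,d\mu+\int\varphi\,(\one_\Q-F)\,d\mu .
\]
By \eqref{eq:blind}, this is at least $\frac12-o(1)-1/\Gamma>0.49$, except with probability $\Gamma^{-2}$.
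\end{proof}

For $N=m$, Gaussian data and any fixed error in $(0,0.49]$, Theorem~\ref{thm:main} and \cite{KOS} together determine the statistical query complexity as $\exp\big((\log N)^{2+o(1)}\big)$.

\subsection*{\emph{A Classification Problem Example}}
The gap persists when only one bit about the polytope is wanted. The proof is the statistical dimension argument of \cite{BFJKMR}.

\begin{proposition}
For large $N$ there are finite classes $\mathcal C_1,\mathcal C_2\subset\mathcal P(N,N)$ of equal size with the following properties. A fingerprint of $60N(N+1)$ rays classifies each member correctly with probability at least $0.9$. A statistical algorithm with at most $\Gamma'=N^{c\log N/(\log\log N)^3}$ queries of tolerance $1/\Gamma'$, given suitable valid answers, classifies a uniformly random member correctly with probability at most $\frac12+o(1)$.
\end{proposition}

\begin{proof}
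Take $K=2\lfloor\sqrt\Gamma\rfloor$ independent polytopes $\Q_i$ from Theorem~\ref{thm:main} with $m=N$, and put $f_i=\one_{\Q_i}-F$. By \eqref{eq:blind}, with probability at least $1-K^3\Gamma^{-3}$ we have $|\int f_if_j\,d\mu|\le1/K$ for all $i\ne j$. Fix such a family and split it into two halves.

Since $|f_i|\ge\frac12-|F-\frac12|$, we have $\mu(\Q_i\triangle\Q_j)=\|f_i-f_j\|_2^2\ge\frac12-o(1)$. Theorem~\ref{thm:rays} with $\varepsilon=1/60$ gives error below $1/6$ with probability at least $0.9$. The nearest member of the family is then the true one.

The Gram matrix of the $f_i$ has norm at most $2$, so $\sum_i(\int\varphi f_i\,d\mu)^2\le8$ whenever $|\varphi|\le2$. At tolerance $K^{-1/4}$, each reference answer is therefore invalid for at most $8\sqrt K$ members. After $K^{1/4}$ queries, all but $8K^{3/4}$ members have received the same answers, and so are assigned the same class.
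\end{proof}

\section*{Conclusions and Outlook}
We have shown that statistical algorithms cannot learn polytopes with polynomial resources from Gaussian or uniform volumetric data, even when every label is correct. A fingerprint of polynomial size does suffice. In this model, the advantage of rays anticipated in \cite{Weber} is superpolynomial.

The result is asymptotic and concerns the worst case. It does not say that the structured polytopes of present quantum dot devices are hard to learn, and it does not cover algorithms outside the statistical query model. Deriving the same hardness from a standard cryptographic assumption remains open, as does removing the factor $(\log\log m)^3$. Finally, the rays in Theorem~\ref{thm:rays} come in narrow bundles. It would be useful to know whether independent random directions, which are closer to the evenly spread rays used in practice, also permit reconstruction in polynomial time.

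\end{document}
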